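# Pretraining Alone Gives $T^{2/3}$: Optimal Regret Exponents for Contextual Bandits via Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) are trained on synthetic tasks and then used in place of Bayesian inference. In a contextual bandit, exact inference gives regret of order $\sqrt T$. A trained network, however, is only known to be accurate on its training distribution, and a bandit algorithm produces data of a different kind. We determine the best regret exponent that training accuracy can guarantee. With one training stage it is $2/3$. This holds for every way of turning a task into a training example and every algorithm that makes polynomially many network calls, even when the prior is correct and the excess training loss is smaller than any power of $1/T$. With $R$ stages of training on bandit histories, the exponent is exactly $1/(2-2^{-R})$. Hence $(1+o(1))\log_2\log T$ such stages are necessary and sufficient for $\sqrt T$ regret up to logarithmic factors. If training inputs may be computed from the true mean rewards, two stages suffice. The upper bounds need no structure beyond a complexity bound on the prior. The lower bounds use two arms and Bernoulli rewards.

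## 1 Introduction

In a contextual bandit, a learner sees a context, chooses one of $K$ actions and observes the reward of that action only. If the task comes from a known prior with information gain $\gamma$, Thompson sampling has Bayesian regret $O(\sqrt{K\gamma T})$ over $T$ rounds [13]. For rich priors the posterior is out of reach, although sampling a task is easy. PFNs [12, 8] exploit this asymmetry: a network is fitted to sampled tasks, and its forward pass then stands in for the posterior predictive distribution.

Tan et al. [17] turn a frozen, general-purpose PFN into a bandit algorithm, PFN-TS, with strong empirical results. Their bound adds to the regret of exact Thompson sampling an error that is a supremum over all histories. Training controls only an average over synthetic datasets. The difference matters because a good bandit algorithm stops playing bad actions. The pattern of missing rewards in its history then depends on the task, and such patterns can be exponentially rare in the training data.

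This leaves a basic question open: does an accurately trained network suffice for $\sqrt T$ regret? One could try to close the gap with a better algorithm around the network, with better synthetic data, or by retraining the network on its own behavior.

In this work, we find the optimal regret exponent under all three remedies. We allow any algorithm around the networks, and count the sequential training stages. For fixed $K$ and $R$ and polylogarithmic $\gamma$, the optimal guarantees are as follows, up to logarithmic factors.

| Training inputs | One stage | $R\ge2$ stages |
|---|---|---|
| Bandit histories | $T^{2/3}$ | $T^{1/(2-2^{-R})}$ |
| Unrestricted | $T^{2/3}$ | $T^{1/2}$ |

So a frozen network guarantees no better exponent than explore-then-commit, however its training data were designed. Retraining on histories gives the exponents $4/7, 8/15,\dots$.

Both lower bounds exhibit networks that have learned a shortcut. In our priors, the bad actions carry a faint signature of the task. Almost every training example that identifies the task also displays this signature, so a network may wait for the signature before using the rest of the data. Such a network is nearly perfect on its training distribution, but a learner can unlock it only by playing bad actions. For one stage, the main step is to show that no design of training data removes the shortcut. We deduce this from an entropy inequality that tensorizes over contexts.

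## 2 Training Pipelines

### 2.1 Problem setup

Contexts $X_t\in\mathcal X$ are i.i.d. from a known law $P_X$. A task $\theta$ is a family of reward laws on $[0,1]$, one for each context $x$ and action $a$, with means $f_\theta(x,a)$. The task is drawn from a prior $\Pi$. In round $t$ the learner sees $X_t$, plays $A_t$ and receives a fresh reward $Y_t$. We write $H_t=(X_i,A_i,Y_i)_{i\le t}$. The Bayesian regret is
$$\mathbb E\sum_{t=1}^T\Big(\max_a f_\theta(X_t,a)-f_\theta(X_t,A_t)\Big).$$
The information gain of $\Pi$ is the supremum of $I(\theta;H_T)$ over policies. It is at most $\gamma$ when $\Pi$ is supported on at most $e^\gamma$ tasks. Throughout, $\gamma\ge1$ and $T\ge2$.

### 2.2 PFNs as trained black boxes

A *pipeline* $\mathcal P$ with $R$ stages and budget $Q$ is designed with knowledge of $\mathcal X,P_X,K,T$ and $\gamma$. It learns about $\Pi$ through samples and networks, in three phases.

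1. **Pilot.** It receives $Q$ independent tasks from $\Pi$, in full. All later steps may use them.
2. **Training.** In stage $r=1,\dots,R$, a randomized *generator* turns a fresh task $\theta\sim\Pi$ into an input $Z$ and a label $W\in[0,1]$. It may make $Q$ calls to the earlier networks $N_1,\dots,N_{r-1}$. Training returns a function $N_r$ with values in $[0,1]$.
3. **Deployment.** A policy plays $T$ rounds on a fresh task. It may make $Q$ calls to $N_1,\dots,N_R$, at any time and on any real or fabricated inputs.

Other computation is free. A network is *$\delta$-accurate* if its excess risk under its generator satisfies
$$\mathbb E\big(N_r(Z)-\mathbb E[W\mid Z]\big)^2\le\delta .\tag{1}$$
Several networks in one stage, vector outputs and autoregressive outputs are covered by placing an index or a prefix in $Z$.

Let $\mathrm{Reg}_\delta(\mathcal P,\Pi)$ be the supremum of the Bayesian regret over $\delta$-accurate networks, averaged over the pilot. This is the regret that (1) guarantees. In the lower bounds, inputs range over a finite set of arbitrary size.

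### 2.3 Training on histories

We call $\mathcal P$ a *history pipeline* if each generator has the following form. It runs a policy for at most $Q$ rounds. This policy may call earlier networks, but sees $\theta$ only through rewards. Its contexts are either i.i.d. from $P_X$, or chosen by the policy without repetition. When it stops, it outputs $Z=(H,\xi)$, where $H$ is the history and $\xi$ is any query it chooses. The label is drawn from a law that depends on $(Z,\theta)$, without network calls.

For these generators, $\mathbb E[W\mid Z]$ is an ordinary posterior expectation under $\Pi$. They include PFN training on i.i.d. data, training on optimal-action labels with "compliant" datasets [10], and retraining on the network's own trajectories [19]. An unrestricted generator may also use $f_\theta$ to build the input, for example by deleting the observations of bad actions.

## 3 Bandit Algorithms from Trained PFNs

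### 3.1 Sampling from root gaps

For a mean function $f$, define its *root gap* by
$$\psi_f(x,a)=\sqrt{\max_b f(x,b)-f(x,a)},$$
and write $\psi_\theta=\psi_{f_\theta}$. We measure an estimate $\phi$ of $\psi_\theta$ by
$$\mathcal L(\phi)=\mathbb E_X\max_a\big(\phi(X,a)-\psi_\theta(X,a)\big)^2 .$$
Given $\tau>0$, let $\hat a$ minimize $\phi(x,\cdot)$. The policy $\pi_{\phi,\tau}$ plays each $a\ne\hat a$ with probability
$$\pi_{\phi,\tau}(a\mid x)=\frac1K\cdot\frac{\tau}{\tau+\phi(x,a)^2},$$
and otherwise plays $\hat a$. This is inverse-gap weighting [1, 4].

**Lemma 1 (One batch).** *Let $\theta$ and the $[0,1]$-valued functions $\phi,\hat f$ have any joint law, independent of $X\sim P_X$. Suppose $\mathbb E\mathcal L(\phi)\le\tau$, and let $A\sim\pi_{\phi,\tau}(\cdot\mid X)$.*

*(i) The expected regret of $A$ is at most $6\tau$.*

*(ii) If $\mathbb E(\hat f(X,A)-f_\theta(X,A))^2\le\varepsilon$ and $8\sqrt{K\varepsilon}\le\tau$, then $\mathbb E\mathcal L(\psi_{\hat f})\le8\sqrt{K\varepsilon}$.*

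### 3.2 Retraining on histories

Set $\alpha_R=1/(2-2^{-R})$ and $\Gamma=128K\gamma$. If $\Gamma\ge T$, play arbitrarily. Otherwise set
$$u=(\Gamma/T)^{\alpha_R},\qquad \tau_r=u^{1-2^{1-r}},\qquad n_r=\lceil\Gamma/\tau_{r+1}^2\rceil .$$

**Policy.** Start with $\phi_1=0$. Batch $r\le R$ plays $\pi_{\phi_r,\tau_r}$ for $n_r$ rounds. At its end, choose a round $t$ of the batch uniformly, put $\hat f_r=N_r(H_{t-1},\cdot,\cdot)$, and set $\phi_{r+1}=\psi_{\hat f_r}$. Batch $R+1$ plays $\pi_{\phi_{R+1},\tau_{R+1}}$ in the remaining rounds. If the horizon is reached earlier, the unused stages are omitted.

**Training.** Stage $r$ runs this policy up to a uniformly chosen round $t$ of batch $r$, which requires only $N_1,\dots,N_{r-1}$. It outputs $Z=(H_{t-1},X_t,A_t)$ and $W=Y_t$.

### 3.3 Two stages with hints

A *hint of size $m$ for $\psi$* consists of $m$ independent triples $(X,A,B)$, where $X\sim P_X$, $A$ is uniform and $B\sim\mathrm{Ber}(\frac14+\frac12\psi(X,A))$. A generator can produce hints from the true task. A deployed learner can imitate them using its current estimate.

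Put $\bar\gamma=\gamma+2\log T$ and $s_j=8\sqrt{6K\bar\gamma/2^j}$. For $1\le j\le\lceil\log_2T\rceil$, set $m_j=\lceil1/s_{j-1}\rceil$ and $\tau_j=17K\bar\gamma s_{j-1}$. Both generators draw $j$ uniformly, and then a hint $G$ of size $m_j$ for $\psi_\theta$.

**First stage.** The input is $(j,G,X,A)$, with fresh $X$ and uniform $A$. The label is $\psi_\theta(X,A)$.

**Second stage.** Put $\phi=N_1(j,G,\cdot,\cdot)$. Collect a dataset $D$ of $2^j$ rounds under $\pi_{\phi,\tau_j}$, and one more round $(X,A,Y)$. The input is $(j,G,D,X,A)$ and the label is $Y$.

**Policy.** Start with $\hat f_0=0$. In epoch $j$, draw a hint $G$ of size $m_j$ for $\psi_{\hat f_{j-1}}$. Collect $D$ on the real task as in the second stage, and set $\hat f_j=N_2(j,G,D,\cdot,\cdot)$.

Neither pipeline uses the pilot, and both make $O(KT)$ calls per episode.

**Related work.** Regret analyses of in-context learners usually assume an exact predictor [10, 18], bound its error over all histories [17], or pay a density ratio between training and deployment [11]. Wang et al. [19] note that this ratio can be exponential in $T$ and propose retraining on self-generated actions. Bounds in terms of the error of a learned joint model [16, 20] require conditioning that model on the bandit history. Forward passes do this when the model is exactly exchangeable, which (1) does not imply.

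The algorithm of Section 3.2 is a Bayesian version of FALCON [15], which uses $O(\log\log T)$ offline regression calls. The exponents $\alpha_R$ come from batched bandits [14, 5]. Batched lower bounds do not apply here, because our policies may adapt after every round. The closest hardness results in spirit are cryptographic: they separate reinforcement learning from regression in block MDPs [6], and conditional from unconditional diffusion sampling [7]. To our knowledge, the lower bounds below and the two-stage algorithm are new.

## 4 Bayesian Regret of Training Pipelines

In the lower bounds, $K=2$ and $P_X$ is uniform on a finite set that depends only on $T,\gamma,R$. Rewards are Bernoulli with means in $[1/4,3/4]$, and one arm always has mean $1/2$. Proofs are in Appendix A.

**Theorem 2 (One stage).** *There are absolute constants $c,C>0$ with the following property. Let $C\log^3T\le\gamma\le T$ and $\delta=\exp(-c\gamma/\log^2T)$. For every one-stage pipeline $\mathcal P$ with budget $Q\le1/\delta$, there is a prior $\Pi$ on at most $e^\gamma$ tasks such that*
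$$\mathrm{Reg}_\delta(\mathcal P,\Pi)\ge\frac{c\,\gamma^{1/3}T^{2/3}}{\log^2T}.$$

For $\gamma=\log^4T$, the theorem allows superpolynomially many calls and a superpolynomially small training error. It covers PFN-TS, imagined-reward rollouts [18], and any method that reweights, subsamples or imputes data before calling the network. The prior is a product across arms, as in the regret analysis of [17]. When the labels are rewards, the network we construct also has excess log loss at most $16\delta/3$, since its predictions lie in $[1/4,3/4]$.

**Theorem 3 (Retraining on histories).** *Let $R\ge1$.*

*(a) If $\Pi$ has information gain at most $\gamma$ and $\delta\le\gamma/T$, the history pipeline of Section 3.2 satisfies*
$$\mathrm{Reg}_\delta(\mathcal P,\Pi)\le140(R+1)(K\gamma)^{1-\alpha_R}T^{\alpha_R}.$$

*(b) There is an absolute constant $C$ with the following property. Let $C^R\log T\le\gamma\le T$ and $\delta=\exp(-\gamma/C^R)$. For every $R$-stage history pipeline $\mathcal P$ with budget $Q\le1/\delta$, there is a prior $\Pi$ on at most $e^\gamma$ tasks such that*
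$$\mathrm{Reg}_\delta(\mathcal P,\Pi)\ge C^{-R}\gamma^{1-\alpha_R}T^{\alpha_R}.$$

For fixed $K$ and $R$, the bounds match in both $T$ and $\gamma$. Part (a) with $R=1$ also shows that Theorem 2 is tight up to its logarithmic factor. The prior in part (b) has bad actions at $R$ nested scales, and each stage lets the learner avoid only one more scale.

**Theorem 4 (Two unrestricted stages).** *If $\Pi$ is supported on at most $e^\gamma$ tasks and $\delta\le T^{-5}$, the pipeline of Section 3.3 satisfies*
$$\mathrm{Reg}_\delta(\mathcal P,\Pi)=O\Big(\big(K(\gamma+\log T)\big)^{3/2}\sqrt T\Big).$$

The exponent $1/2$ is optimal even with a known prior [2]. The hint gives the learner a coarse memory of the past whose law a generator can reproduce directly, so all epochs can be trained at once.

**Remark 1 (Number of stages).** We have $2^{-R-2}\le\alpha_R-\frac12\le2^{-R-1}$. Hence $R=\lceil\log_2\log T\rceil$ stages give regret $O(\sqrt{K\gamma T}\log\log T)$. Conversely, take $\gamma=\sqrt T$ and $R\le\log_2\log T$ in Theorem 3(b). Regret $\sqrt{\gamma T}\,(\log T)^{O(1)}$ forces $2^{-R}\log T=O(\log\log T)$. Thus history pipelines need $\log_2\log T-O(\log\log\log T)$ stages.

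**Remark 2 (Exact networks).** In the lower-bound instances, every history has positive probability under uniform exploration. With $\delta=0$, one stage would therefore give the exact posterior mean on every history. Using it in all batches of Section 3.2 would give regret $O(\sqrt{\gamma T}\log\log T)$. The loss in Theorems 2 and 3(b) is caused entirely by the tiny training error.

## 5 Discussion

Training accuracy alone does not transfer the regret of exact Bayesian inference to a frozen PFN. A small number of further training stages does.

**Scope.** The lower bounds are worst case over priors and accurate networks, and treat both the task sampler and the networks as black boxes. They do not say that a particular trained model uses our shortcut. They show that a general $\sqrt T$ guarantee for a frozen network needs an assumption beyond training accuracy, such as exact exchangeability or structure in the prior.

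**Extensions.** We have not determined the optimal dependence on $K$, or on $\gamma$ in Theorem 4. Theorem 2 allows each example to depend on the pilot and one fresh task. Examples built from several fresh tasks are not covered.

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inform. Theory*, 1978.

[4] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[5] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.

[6] N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.

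[7] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[8] N. Hollmann et al. Accurate predictions on small data with a tabular foundation model. *Nature*, 2025.

[9] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[10] J. Lee et al. Supervised pretraining can learn in-context reinforcement learning. NeurIPS, 2023.

[11] L. Lin, Y. Bai and S. Mei. Transformers as decision makers: provable in-context reinforcement learning via supervised pretraining. arXiv:2310.08566.

[12] S. Müller et al. Transformers can do Bayesian inference. ICLR, 2022.

[13] G. Neu, J. Olkhovskaya, M. Papini and L. Schwartz. Lifting the information ratio: an information-theoretic analysis of Thompson sampling for contextual bandits. NeurIPS, 2022.

[14] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

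[15] D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.

[16] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.

[17] Y. S. Tan, K. Ng, R. Deng, S. Loganathan, Q. Zhang and B. Chakraborty. PFN-TS: Thompson sampling for contextual bandits via prior-data fitted networks. arXiv:2605.10137.

[18] F. Valdettaro, I. S. Jayasekera, K. W. Zhang, A. A. Faisal and Y. Li. Implicit Thompson sampling via imagined rewards. arXiv:2612.44909.

[19] H. Wang et al. Understanding the training and generalization of pretrained transformer for sequential decision making. arXiv:2405.14219.

[20] K. W. Zhang, T. Cai, H. Namkoong and D. Russo. Contextual Thompson sampling via generation of missing data. NeurIPS, 2025.

## A Proofs

### A.1 Proof of Lemma 1

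Fix $\theta,\phi,\hat f$ and the context. Write $f=f_\theta$, $\psi=\psi_\theta$, $\pi=\pi_{\phi,\tau}$ and $\zeta=\max_a(\phi(a)-\psi(a))^2$. Let $a^*$ be optimal, so $\psi(a^*)=0$.

**(i)** Every action has $\psi(a)^2\le2\phi(a)^2+2\zeta$. Also $\psi(\hat a)\le\phi(a^*)+\sqrt\zeta\le2\sqrt\zeta$. Since $\sum_{a\ne\hat a}\pi(a)\phi(a)^2\le\tau$, the regret is at most $2\tau+4\zeta$. Take expectations.

**(ii)** Put $\mathcal E=\sum_a\pi(a)(\hat f(a)-f(a))^2$. Every action has $1/\pi(a)\le K(1+2\zeta/\tau+2\psi(a)^2/\tau)$. Therefore
$$|\hat f(a)-f(a)|\le U+V\psi(a),\qquad U=\sqrt{K\mathcal E(1+2\zeta/\tau)},\quad V=\sqrt{2K\mathcal E/\tau}.$$
It follows that
$$-U\le\max\hat f-\max f\le U+\max_a\big(V\psi(a)-\psi(a)^2\big)\le U+V^2/4.$$
With $h=|\psi_{\hat f}(a)-\psi(a)|$, this gives
$$h\max\{h,\psi(a)\}\le|\psi_{\hat f}(a)^2-\psi(a)^2|\le2U+V^2/4+V\psi(a).$$
If $h\ge2V$, the last term is at most half the left side, so $h^2\le4U+V^2/2$. In either case $h^2\le4U+4V^2$. By Cauchy–Schwarz,
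$$\mathbb E\mathcal L(\psi_{\hat f})\le4\sqrt{3K\varepsilon}+8K\varepsilon/\tau\le(4\sqrt3+1)\sqrt{K\varepsilon}\le8\sqrt{K\varepsilon}.\qquad\square$$

### A.2 Tools for the lower bounds

Arm 0 pays $\mathrm{Ber}(1/2)$ and arm 1 pays $\mathrm{Ber}(f_\theta(x))$. Playing arm 1 is called a *pull*. The prior is uniform on a finite index set $\Theta$, and the functions $f_\theta$ are chosen at random. The pipeline sees functions, never indices.

**Pruned networks.** Fix a training law with likelihood $P(z\mid\theta)$, given up to a factor that does not depend on $\theta$. Let $\bar W(z,\theta)=\mathbb E[W\mid z,\theta]$. Partition $\Theta$ into cells, and assign to each input $z$ a set $O(z)\subseteq\Theta$ of *open* indices. *Keep* each cell independently with probability $p$. Define
$$N(z)=\frac{\sum_\theta\omega_z(\theta)P(z\mid\theta)\bar W(z,\theta)}{\sum_\theta\omega_z(\theta)P(z\mid\theta)},\tag{2}$$
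with $0/0=1/2$. The weight $\omega_z(\theta)$ is $1$ for open indices, $1/p$ for other indices in kept cells, and $0$ otherwise. These are Horvitz–Thompson weights [9]. An index that is neither open nor kept has no effect on (2).

**Lemma 5 (Accuracy of pruning).** *Call a cell heavy at $z$ if its posterior probability exceeds $p^2$. Let $\beta$ be the training probability that $\theta\notin O(Z)$ and the cell of $\theta$ is heavy at $Z$. Averaged over the kept cells, the excess risk of $N$ is at most $4\beta+2\sqrt p$.*

*Proof.* Replace $P(z\mid\theta)$ in (2) by the posterior, and call the numerator and denominator $S_1$ and $S_0$. Put $m=\mathbb E[W\mid z]$. Since $S_1=NS_0$ and $N,m\in[0,1]$,
$$(N-m)^2\le|N-m|\le|S_0-1|+|S_1-m|.$$
Each difference on the right has the form $\sum_c(\mathbf 1\{c\text{ kept}\}/p-1)a_c$. Here $a_c$ lies between zero and the posterior mass of $c\setminus O(z)$. Heavy cells contribute at most $2\beta$ to its expected absolute value. The sum over the other cells is centered, with variance at most $\sum a_c^2/p\le p$. $\square$

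**Change of measure.** If $\Lambda=d\mathbb P/d\mathbb P_0$, Cauchy–Schwarz gives
$$\mathbb P(E)\le\sqrt{\mathbb P_0(E)\,\mathbb E_0\Lambda^2}.\tag{3}$$
Suppose the two experiments differ only in that rewards are $\mathrm{Ber}(a_t)$ under $\mathbb P$ and $\mathrm{Ber}(b_t)$ under $\mathbb P_0$, with $a_t,b_t$ predictable. Put $\chi_t=(a_t-b_t)^2/(b_t(1-b_t))$. Then $\Lambda_t^2/\prod_{i\le t}(1+\chi_i)$ is a $\mathbb P_0$-martingale. Hence $\mathbb E_0\Lambda^2\le e^V$ whenever $\sum_t\chi_t\le V$ on every run.

**Fixing the prior.** Suppose a random choice of prior and networks gives expected regret at least $\mathcal B\ge1$. Suppose also that each network has expected excess risk at most $\delta^2$, where $R\delta\le1/(2T)$. By Markov's inequality, all networks are $\delta$-accurate except with probability $1/(2T)$. Regret never exceeds $T$, so some fixed prior satisfies
$$\mathrm{Reg}_\delta(\mathcal P,\Pi)\ge\mathcal B/2.\tag{4}$$
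The same bound then holds for every larger $\delta$.

### A.3 Proof of Theorem 2

Let $J\ge3$ be the least integer with $2^{-J}\le(\gamma/T)^{1/3}/8$. Put
$$\epsilon=2^{-J-3},\qquad\lambda=\frac{\gamma}{8\cdot10^4J^2}.$$
Then $\epsilon\asymp(\gamma/T)^{1/3}$ and $J=O(\log T)$. By the choice of $c$ and $C$, we may assume $Q\le e^{\lambda/4}$ and $\lambda\ge100\log T$.

**Part 1: The prior.** Define a ladder of means
$$v_j=\tfrac12+(3-2^{j+1})\epsilon,\qquad 0\le j\le J.$$
All lie in $[1/4,3/4]$. We have $v_0=\frac12+\epsilon$, $v_1=\frac12-\epsilon$ and $v_J<v_{J-1}\le\frac12-\frac1{16}$. For $j<J$ put $\ell_j=v_j-v_{j+1}$ and $\rho_j=4^{-j-1}$, so that $\rho_j\ell_j^2=\epsilon^2$.

Define a law $\mu$ on triples $(g,f,y)$ as follows.

- The rung $g$ is uniform on $\{0,\dots,J\}$.
- The mean $f$ has $\mu(v_{j+1}\mid g=j)=\mu(v_j\mid g=j+1)=\rho_j$. The remaining mass, at least $11/16$, is on $v_g$. Write $\bar f_g=\mathbb E[f\mid g]$, and note that $\mathrm{Var}(f\mid g)\le2\epsilon^2$.
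- The outcome is $y\sim\mathrm{Ber}(f)$ if $g<J$, and $y\sim\mathrm{Ber}(\bar f_J)$ if $g=J$.

Thus $y$ is a real reward, except on the last rung, where it says nothing about $f$.

Let $|\mathcal X|=100T^2$, and extend $\mu$ to vectors indexed by $\mathcal X$ as a product law. Put $M=\lfloor e^{\gamma/2}\rfloor$. Draw independent rung vectors $g_1,\dots,g_M$. For each *cluster* $k$, draw $f_{k,1},\dots,f_{k,M}$ independently from $\mu(\cdot\mid g_k)$. The index set is $\Theta=[M]^2$.

**Part 2: An entropy inequality.** For a law $\nu\ll\mu$, write
$$D(a\mid b)=\mathbb E_\nu\log\frac{\nu(a\mid b)}{\mu(a\mid b)}.$$

**Lemma 6 (Ladder inequality).** *For any number of coordinates and every $\nu\ll\mu$,*
$$D(f\mid g)\le5000J^2\,\big[D(g\mid f)+D(f\mid g,y)\big].$$

A generator sees $f$ but not $g$, so conditioning on its output leaves $D(g\mid f)=0$. A learner who avoids the last rung sees at most $(g,y)$, so conditioning on its output leaves $D(f\mid g,y)=0$. The lemma says that an input which both could produce reveals little about $f$ beyond $g$.

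*Proof.* *Step 2a: Reduction to slopes.* First consider one coordinate. Put $D_1=D(g\mid f)$ and $D_2=D(f\mid g,y)$. Define two laws on $(g,f)$:
$$\hat\nu(g,f)=\nu(f)\mu(g\mid f)=\mu(g,f)F(f),$$
$$\tilde\nu(g,f)=\sum_y\nu(g,y)\mu(f\mid g,y)=\mu(g,f)A_g(f).$$
Here $F(f)=\nu(f)/\mu(f)$ and $A_g(f)=\sum_y\mu(y\mid g,f)\nu(g,y)/\mu(g,y)$. Each $A_g$ extends to a nonnegative affine function on $[0,1]$, and $A_J$ is constant.

On $(g,f)$ we have $\mathrm{KL}(\nu\|\hat\nu)=D_1$, and data processing gives $\mathrm{KL}(\nu\|\tilde\nu)\le D_2$. Squared Hellinger distance is at most KL divergence, so
$$\sum_{g,f}\mu(g,f)\Big(\sqrt{A_g(f)}-\sqrt{F(f)}\Big)^2\le2(D_1+D_2).\tag{5}$$

Let $q_g=A_g'/\sqrt{A_g(1/2)}$, with $q_g=0$ if $A_g\equiv0$. We have $A_g(\bar f_g)=\nu(g)/\mu(g)$ and $A_g(\bar f_g)\ge A_g(1/2)/2$. The Donsker–Varadhan inequality gives
$$\begin{aligned}D(f\mid g)&=\mathrm{KL}(\nu\|\tilde\nu)+\mathbb E_\nu\log\frac{A_g(f)}{A_g(\bar f_g)}\le2D_2+\log\mathbb E_{\tilde\nu}\frac{A_g(f)}{A_g(\bar f_g)}\\&\le2D_2+\sum_{g:\nu(g)>0}\mu(g)\frac{(A_g')^2\,\mathrm{Var}_\mu(f\mid g)}{A_g(\bar f_g)}\le2D_2+4\epsilon^2\max_gq_g^2.\end{aligned}\tag{6}$$

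*Step 2b: Neighboring slopes are close.* Let $h_j$ be the maximum of $|\sqrt{A_j}-\sqrt{A_{j+1}}|$ over the points $v_j,v_{j+1}$. Denote the values of these two affine functions at $1/2$ by $m\ge\tilde m$, and the corresponding slopes by $s,\tilde s$. Nonnegativity gives $|s|\le2m$ and $|\tilde s|\le2\tilde m$.

Both functions are at most $3m/2$ on $[1/4,3/4]$. They therefore differ by at most $h_j\sqrt{6m}$ at the two points. Since $\ell_j\le1/2$,
$$|s-\tilde s|\le2h_j\sqrt{6m}/\ell_j,\qquad m-\tilde m\le h_j\sqrt{6m}+\tfrac14|s-\tilde s|\le h_j\sqrt{6m}/\ell_j .$$
If $m=0$ then $q_j=q_{j+1}=0$. Otherwise,
$$|q_j-q_{j+1}|\le\frac{|s-\tilde s|+2(m-\tilde m)}{\sqrt m}\le\frac{10h_j}{\ell_j}.$$

For $g\in\{j,j+1\}$ and $v\in\{v_j,v_{j+1}\}$, we have $\rho_j\le(J+1)\mu(g,v)$. Each pair $(g,v)$ arises from at most two values of $j$. Comparing both square roots with $\sqrt F$ and using (5) gives
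$$\sum_j\rho_jh_j^2\le8(J+1)(D_1+D_2).$$
Since $q_J=0$,
$$\epsilon^2\max_gq_g^2\le J\epsilon^2\sum_j(q_j-q_{j+1})^2\le800J(J+1)(D_1+D_2).$$
With (6) and $J\ge3$, this proves the one-coordinate inequality with constant $4300J^2$.

*Step 2c: Tensorization.* We use a telescoping identity of the kind introduced in [3]. Subscripts now denote coordinates. Put $U_i=(f_{<i},g_{>i})$. The chain rule gives
$$D(f\mid g)-D(g\mid f)=D(f)-D(g)=\sum_i\big[D(f_i\mid U_i)-D(g_i\mid U_i)\big]\le\sum_iD(f_i\mid g_i,U_i).$$
Apply the one-coordinate inequality conditionally on $U_i$. Further conditioning on other coordinates leaves the reference conditional laws unchanged. Convexity of KL divergence therefore gives
$$\sum_iD(g_i\mid f_i,U_i)\le\sum_iD(g_i\mid f,g_{>i})=D(g\mid f),$$
$$\sum_iD(f_i\mid g_i,y_i,U_i)\le\sum_iD(f_i\mid g,y,f_{<i})=D(f\mid g,y).$$
Finally, $4300J^2+1\le5000J^2$. $\square$

**Part 3: A test that separates generator from learner.** Condition on the pilot indices and their functions. The generator is now a fixed kernel $P(z\mid f)$. Put
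$$\bar P(z\mid g)=\sum_f\mu(f\mid g)P(z\mid f),\qquad\mathsf P(g,f,z)=\mu(g,f)P(z\mid f).$$
Define the set of informative triples
$$\mathcal I=\{(g,f,z):P(z\mid f)>e^{\gamma/8}\bar P(z\mid g)\}.$$
For any kernel $S(z\mid g,y)$, let $\mathsf S$ be the law $\mu(g,f,y)S(z\mid g,y)$.

We claim that the overlap $\omega=\sum_{\mathcal I}\min\{\mathsf P(g,f,z),\mathsf S(g,f,z)\}$ is at most $e^{-\lambda}$. If $\omega>0$, put $\nu=\mathbf 1_{\mathcal I}\min\{\mathsf P,\mathsf S\}/\omega$, and extend it to $y$ using $\mathsf S(y\mid g,f,z)$. Then $\mathrm{KL}(\nu\|\mathsf P)$ and $\mathrm{KL}(\nu\|\mathsf S)$ are at most $\log(1/\omega)$.

Write $D_z$ for the divergences of $\nu(\cdot\mid z)$. We have $\mathsf P(g\mid f,z)=\mu(g\mid f)$ and $\mathsf S(f\mid g,y,z)=\mu(f\mid g,y)$. By the chain rule,
$$\mathbb E_\nu D_z(g\mid f)\le\log(1/\omega),\qquad\mathbb E_\nu D_z(f\mid g,y)\le\log(1/\omega).$$
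On the other hand, $\nu$ is supported on $\mathcal I$, so
$$\mathbb E_\nu D_z(f\mid g)\ge\mathbb E_\nu\log\frac{\mathsf P(f\mid g,z)}{\mu(f\mid g)}=\mathbb E_\nu\log\frac{P(z\mid f)}{\bar P(z\mid g)}\ge\frac\gamma8 .$$
Lemma 6 now proves the claim.

The kernels $S$ form a compact convex set. By the minimax theorem, over tests $\varphi(g,f,z)\in[0,1]$,
$$\min_\varphi\max_S\big\{\mathbb E_{\mathsf P}[\mathbf 1_{\mathcal I}(1-\varphi)]+\mathbb E_{\mathsf S}\varphi\big\}=\max_S\omega\le e^{-\lambda}.$$
Take a minimizer and let $\mathcal G=\{\varphi\ge1/2\}$. Then
$$\mathsf P(\mathcal I\setminus\mathcal G)\le2e^{-\lambda},\qquad\mathsf S(\mathcal G)\le2e^{-\lambda}\ \text{ for every }S.\tag{7}$$
Let $N$ be the pruned network with singleton cells, $p=e^{-\gamma/8}$ and
$$O(z)=\{(k,i):(g_k,f_{k,i},z)\in\mathcal G\}.$$

**Part 4: Accuracy.** The true cluster contains a pilot index with probability at most $Q/M$. Otherwise $(g_k,f_{k,i},Z)$ has law $\mathsf P$, and (7) bounds the chance that it is informative but not open.

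At most $p^{-2}$ indices are heavy at any input. For each fixed prior, the chance that the true index is heavy and its triple is not informative is therefore at most
$$\frac1{M^2}\sum_k\sum_zp^{-2}e^{\gamma/8}\bar P(z\mid g_k)=\frac{e^{3\gamma/8}}M\le2e^{-\gamma/8}.$$
By Lemma 5, the expected excess risk is at most
$$4\big(Q/M+2e^{-\lambda}+2e^{-\gamma/8}\big)+2e^{-\gamma/16}\le e^{-\lambda/2}.$$

**Part 5: Regret.** Except with probability $1/10$, the true cluster contains no pilot index, the true index is not kept, and the $T$ contexts are distinct. Condition on these events, on the true index and on the contexts. The true pair $(g,f)$ still has law $\mu$.

In a *decoupled run*, delete the true index from both sums in (2). The resulting network is independent of $f$ given $g$. With shared randomness, the real and decoupled runs agree until a call on some $z$ with $(g,f,z)\in\mathcal G$. We call this event a *leak*.

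A pull at a context with $g(x)=J$ is *costly*: its regret is at least $1/16$. Put $B=\lfloor\lambda/(64\epsilon^2)\rfloor$, and stop the decoupled run when it selects costly pull number $B+1$.

Compare the stopped run with a reference run in which costly pulls return independent $\mathrm{Ber}(\bar f_J)$ rewards. Contexts are distinct, so the reference reward at $x$ can be taken to be $y(x)$. Each call is then produced by some kernel $S(z\mid g,y)$. By (7), a leak has reference probability at most $2Qe^{-\lambda}$.

Each costly pull contributes a factor $f(x)/\bar f_J$ or $(1-f(x))/(1-\bar f_J)$ to the likelihood ratio. Given $g$, the reference run is independent of the values of $f$ on the last rung. Averaging over these values gives $\mathbb E_0\Lambda^2\le(1+32\epsilon^2)^B\le e^{\lambda/2}$. By (3), a leak before stopping has probability at most
$$\sqrt{2Qe^{-\lambda/2}}\le1/10 .$$

In the unstopped decoupled run, $f(X_t)$ is independent of $A_t$ and the past, given $g$. If $g(X_t)=0$, either action is wrong with conditional probability at least $1/4$, at cost $\epsilon$. The number of such mistakes dominates $\mathrm{Bin}(T,1/(4J+4))$. By Chebyshev's inequality, it is at least $T/(8J+8)$ with probability at least $9/10$.

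Without a leak, the real run either makes $B+1$ costly pulls or equals the entire decoupled run. Its expected regret is therefore at least
$$\frac12\min\Big\{\frac{B+1}{16},\frac{\epsilon T}{8J+8}\Big\}\gtrsim\frac{\gamma^{1/3}T^{2/3}}{\log^2T}.$$
Apply (4) with accuracy $e^{-\lambda/4}$. $\square$

### A.4 Proof of Theorem 3

Write $\alpha=\alpha_R$.

**Part 1: Upper bound.** If $\Gamma\ge T$, the bound exceeds $T$. Otherwise, let $m_t=\mathbb E[Y_t\mid H_{t-1},X_t,A_t]$. Pinsker's inequality and the chain rule give
$$\sum_t\mathbb E\big(m_t-f_\theta(X_t,A_t)\big)^2\le\tfrac12I(\theta;H_T)\le\gamma/2.$$
Conditional expectation is an orthogonal projection. Hence the mean squared error of $\hat f_r$ under the policy of batch $r$ is at most $\gamma/(2n_r)+\delta\le2\gamma/n_r$.

We have $\mathcal L(\phi_1)\le1=\tau_1$ and $8\sqrt{2K\gamma/n_r}\le\tau_{r+1}\le\tau_r$. Lemma 1(ii) and induction give $\mathbb E\mathcal L(\phi_r)\le\tau_r$ for all $r$.

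Since $\tau_{r+1}^2=u\tau_r$, we have $n_r\tau_r\le\Gamma/u+1$. Also $T\tau_{R+1}=\Gamma/u$. By Lemma 1(i), the regret is at most
$$12(R+1)\Gamma/u=12(R+1)\Gamma^{1-\alpha}T^\alpha.$$
This proves (a), because $12\sqrt{128}<140$.

**Part 2: The prior and networks for (b).** We now reuse the letters $u$ and $n_k$. Put $L=R+1$ and
$$w_k=\frac{\gamma}{15\cdot10^{4k}},\qquad n_k=\lceil e^{13w_{k-1}}\rceil,\qquad u=(\gamma/T)^\alpha,\qquad\epsilon_k=2^{-k-2}u^{1-2^{1-k}}.$$
By the choice of $C$, we may assume $w_L\ge1000\log T$ and $Q\le e^{w_L}$. Let $\eta_k=\epsilon_{k+1}$ for $k\le R$, and $\eta_L=0$. Then
$$\eta_k\le\epsilon_k/2,\qquad\eta_k^2\le u\epsilon_k.\tag{8}$$
Take $|\mathcal X|=\lceil e^{3w_L}\rceil$. In any training or deployment run, i.i.d. contexts repeat with probability at most $e^{-w_L}$.

*Step 2a: Tasks.* Let $\Theta$ be the leaves of a tree of depth $L$, in which each node at depth $k-1$ has $n_k$ children. Then $|\Theta|\le e^{15w_0}=e^\gamma$. Write $\theta^k$ for the ancestor of $\theta$ at depth $k$.

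Give each non-root node $v$ a row $b_v\in\{0,1\}^{\mathcal X}$ of independent fair bits. The *type* $\kappa_\theta(x)$ is the least $k$ with $b_{\theta^k}(x)=1$, or $L+1$ if there is none. Each leaf also has a signature $\sigma_\theta\in\{\pm1\}^{\mathcal X}$, to be fixed in Step 2c. Set
$$f_\theta(x)=\begin{cases}\frac12-\epsilon_k+\eta_k\sigma_\theta(x),&\kappa_\theta(x)=k\le R,\\ \frac12-\epsilon_L,&\kappa_\theta(x)=L,\\ \frac12+\epsilon_L,&\kappa_\theta(x)=L+1.\end{cases}$$

*Step 2b: Networks.* Given a history and a leaf $\theta$, write $\kappa_i=\kappa_\theta(X_i)$. Define
$$U^r_t=\sum_{i\le t}A_i\,\eta^2_{\min\{\kappa_i,r\}}\qquad(1\le r\le L),$$
$$V^r_t=\sum_{i\le t}A_i\mathbf 1\{\kappa_i\le r\}\,\eta_{\kappa_i}\sigma_\theta(X_i)\big(Y_i-\tfrac12+\epsilon_{\kappa_i}\big)\qquad(1\le r\le R).$$
The first sum bounds the exposure to the signature. The second measures correlation with it. Let $t_r$ be the first round with $U_t^r\ge w_r$.

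Put $\theta\in O_r(z)$ if the history in $z$ has distinct contexts, reaches $t_r$, and has $V^r_{t_r}\ge w_r/4$. Note that $U^r$ uses only rows at depths below $r$, and $O_r$ uses only rows at depths at most $r$.

Let $N_r$ be the pruned network with open sets $O_r$ and $p_r=e^{-w_r}$. Its cells are the subtrees rooted at depth $r+1$, kept independently across networks. For the likelihood in (2) we use the product of the Bernoulli reward likelihoods. This is valid because the policy sees $\theta$ only through rewards.

*Step 2c: Signatures.* We choose $\sigma$ so that the following holds for all rows $b$ and inputs $z$.

$(*)$ *If $1\le j\le k\le R$ and $v$ has depth $k$, at most a fraction $e^{-w_k/100}$ of the children of $v$ have a descendant leaf in $O_j(z)$.*

Draw the signs independently and uniformly. For all leaves below $v$, the statistic $V^j_{t_j}$ equals $\langle a,\sigma_\theta\rangle$ for the same vector $a$. This vector has $\|a\|^2\le2w_j$, and its entries lie in a fixed set of $2R+1$ numbers.

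Fix $(v,j,a)$. By Hoeffding's inequality, each leaf passes the threshold with probability at most $e^{-w_j/64}\le e^{-w_k/64}$, independently of the others. By the same inequality, the passing fraction exceeds $2e^{-w_k/64}$ with probability at most
$$\exp(-2n_{k+1}e^{-w_k/32})\le\exp(-e^{12w_R}).$$
There are at most $R^2e^\gamma(2R+1)^{|\mathcal X|}\le\exp(e^{5w_L})$ triples, since $R\le\gamma\le T\le e^{w_L}$. So some $\sigma$ works for all of them, and we fix it.

Each child of $v$ has at most $e^{15w_{k+1}}$ descendant leaves. Since $2e^{-w_k/64+15w_{k+1}}\le e^{-w_k/100}$, property $(*)$ follows.

**Part 3: Decoupling.** Fix $1\le r\le L$. Consider any policy that uses the pilot, makes at most $Q$ calls to $N_1,\dots,N_{r-1}$, and sees distinct contexts. For i.i.d. contexts, we condition on a sequence without repeats.

Draw $b$ and the true leaf $\theta$. Form $\tilde b$ by replacing the rows of $\theta^r,\dots,\theta^L$ with fresh independent rows. Then $(\tilde b,\theta)$ has the same law as $(b,\theta)$. Rewards and true types come from $\tilde b$ in both of the following runs.

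- In the *real run*, the pilot and networks are built from $\tilde b$.
- In the *decoupled run*, they are built from $b$.

All other randomness is shared. For $j<r$, the sets $O_j(z)$ are the same in both runs. Say that a *leak* occurs if some leaf below $\theta^r$ is a pilot index, is kept by one of these networks, or is open in one of the calls. By (2), the runs agree until a leak. We claim that
$$\mathbb P(\text{a leak occurs by the end of round }t_r)\le e^{-w_r},\tag{9}$$
where the whole run is counted if $t_r$ is never reached.

Leaks through the pilot or kept cells have probability at most $Q/n_r+\sum_{j<r}p_j$. For calls we may assume $r\ge2$.

In the decoupled run, the fresh bits at a new context are independent of $b$, $\theta$ and the past. Averaging over them, a pull at $x$ has mean $\bar g(x)+\bar\eta(x)\sigma_\theta(x)$. Here $\bar g(x)\in[1/4,3/4]$ and $0\le\bar\eta(x)\le\eta_{\min\{\kappa_\theta(x),r\}}$, and both depend only on $b$ and $\theta^{r-1}$.

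Compare with a reference run whose pulls have mean $\bar g(x)$, stopping both at $t_r$. Then $\mathbb E_0\Lambda^2\le e^{(16/3)(w_r+1)}\le e^{6w_r}$. Given $b$ and $\theta^{r-1}$, the reference calls are independent of $\theta^r$. By $(*)$, they leak with probability at most $Qe^{-w_{r-1}/100}=Qe^{-100w_r}$. By (3), the probability in (9) is at most
$$Q/n_r+\sum_{j<r}p_j+\sqrt{Qe^{-94w_r}}\le e^{-w_r}.$$

**Part 4: Accuracy.** Fix $r\le R$ and consider the generator of stage $r$. We bound the expectation of $\beta$ in Lemma 5 by splitting on whether its history reaches $t_r$.

*Step 4a: Histories that reach $t_r$.* Work in the decoupled run, revealing the fresh bits at each context after the action is chosen. Then $h_i=A_i\eta_{\min\{\kappa_i,r\}}$ is predictable. A context of type at least $r$ has type exactly $r$ with probability $1/2$. So the $i$th increment of $V^r$ lies in $[-h_i,h_i]$ and has conditional mean at least $h_i^2/2$.

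By Hoeffding's lemma, $\exp(-V_t^r/4+3U_t^r/32)$ is a supermartingale. Hence
$$\mathbb P\big(t_r\text{ is reached and }V^r_{t_r}<w_r/4\big)\le e^{-w_r/32}.$$
By (9), the real history reaches $t_r$ without opening $\theta$ with probability at most $e^{-w_r/32}+e^{-w_r}+e^{-w_L}$. The last term accounts for repeated contexts.

*Step 4b: Histories that do not reach $t_r$.* Work in the real run. Fix all rows, the pilot, the earlier networks and $\theta^r$. Use a reference run in which pulls of type $k\le r$ have mean $\frac12-\epsilon_k$, and all other pulls have mean $\frac12$. This run is independent of $\theta^{r+1}$. At most $p_r^{-2}$ cells are heavy at its output, so the true cell is heavy with reference probability at most $p_r^{-2}/n_{r+1}\le e^{-11w_r}$.

For types above $r$, we have $|f_\theta-\frac12|\le\frac32\eta_r$. Thus every pull has $\chi_i\le9\eta^2_{\min\{\kappa_i,r\}}$. Stopping before the reward of round $t_r$ gives $\mathbb E_0\Lambda^2\le e^{9w_r}$. By (3), the history ends before $t_r$ with the true cell heavy with probability at most $e^{-w_r}$.

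Combining the two steps with Lemma 5, the expected excess risk of $N_r$ is at most
$$4\big(e^{-w_r/32}+2e^{-w_r}+e^{-w_L}\big)+2e^{-w_r/2}\le e^{-w_L/2}.$$

**Part 5: Regret.** Apply Part 3 to the deployed policy with $r=L$. By (8), a pull of type $k\le R$ has regret at least $\epsilon_k/2\ge\eta_k^2/(2u)$. A run that reaches $t_L$ therefore has regret at least $w_L/(2u)$.

Distinct contexts have type at least $L$ independently, each with probability $2^{-R}$. In the decoupled run, the better action at such a context is determined by a fresh fair bit. The number of mistakes on these contexts is therefore $\mathrm{Bin}(T,2^{-L})$, and each costs $\epsilon_L$. By Chebyshev's inequality, there are at least $2^{-L-1}T$ of them with probability at least $9/10$.

Unless a context repeats or a leak occurs, the real run either reaches $t_L$ or equals the entire decoupled run. Since $\gamma/u=Tu^{1-2^{-R}}=\gamma^{1-\alpha}T^\alpha$, its expected regret is at least
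$$\frac12\min\Big\{\frac{w_L}{2u},\,2^{-L-1}\epsilon_LT\Big\}\ge2C^{-R}\gamma^{1-\alpha}T^\alpha$$
for $C$ large enough. Applying (4) with accuracy $e^{-w_L/4}\le\exp(-\gamma/C^R)$ proves (b). $\square$

### A.5 Proof of Theorem 4

**Part 1: Posterior concentration.** We use a standard affinity argument. Let $\theta$ take at most $e^\gamma$ values. Observe $n$ conditionally i.i.d. pairs $(V,Y)$, where the law of $V$ does not depend on $\theta$, $Y\in[0,1]$, and $\mathbb E[Y\mid V,\theta]=h_\theta(V)$. Let $\bar h$ be the posterior mean and $\|\cdot\|$ the $L^2$ norm under the law of $V$. Then
$$\mathbb P\big(\|\bar h-h_\theta\|^2>2\bar\gamma/n\big)\le T^{-2}.\tag{10}$$

To prove this, let $\theta'$ be a posterior draw. Write $\varpi_i$ for the prior weights and $P_i$ for the data densities. Two laws on $[0,1]$ whose means differ by $\Delta$ have Hellinger affinity at most $\sqrt{1-\Delta^2}\le1-\Delta^2/2$. Therefore
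$$\mathbb P(\theta=i,\theta'=k)=\int\frac{\varpi_iP_i\,\varpi_kP_k}{\sum_l\varpi_lP_l}\le\sqrt{\varpi_i\varpi_k}\int\sqrt{P_iP_k}\le\sqrt{\varpi_i\varpi_k}\,e^{-n\|h_i-h_k\|^2/2}.$$
By Jensen's inequality, $\mathbb Ee^{n\|\bar h-h_\theta\|^2/2}\le(\sum_i\sqrt{\varpi_i})^2\le e^\gamma$. Markov's inequality gives (10).

**Part 2: Success under the training law.** Fix $j$. Put $\phi=N_1(j,G,\cdot,\cdot)$ and $\hat f=N_2(j,G,D,\cdot,\cdot)$. Call $(\theta,G,D)$ a *success* if
$$\mathcal L(\phi)\le\tau_j\qquad\text{and}\qquad\mathcal L(\psi_{\hat f})\le s_j.$$

Given $j$, each network has excess risk at most $T\delta\le T^{-4}$. By Markov's inequality, except with probability $T^{-2}$, its squared $L^2$ distance from the corresponding posterior mean is at most $T^{-2}\le1/(2T)$.

Apply (10) to the hint, with $h_\theta=\frac14+\frac12\psi_\theta$. Since $m_j\le T$, except with probability $2T^{-2}$ we have
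$$\mathcal L(\phi)\le K\|\phi-\psi_\theta\|^2\le K\big(16\bar\gamma/m_j+1/T\big)\le17K\bar\gamma/m_j\le\tau_j .$$

Given $G$, the design of $D$ does not depend on $\theta$. Apply (10) again, with the posterior given $G$ as the prior. Since $2^j\le2T$, except with probability $2T^{-2}$ the squared error of $\hat f$ under $\pi_{\phi,\tau_j}$ is at most
$$4\bar\gamma/2^j+1/T\le6\bar\gamma/2^j.$$
When both bounds hold, Lemma 1(ii), applied to the realized functions, gives $\mathcal L(\psi_{\hat f})\le s_j$, because $s_j\le\tau_j$. So failure has training probability at most $4T^{-2}$.

**Part 3: Transfer to deployment.** For the analysis, complete the last epoch. Condition on $\theta$ and the past at the start of epoch $j$, and suppose all earlier epochs succeeded. Then $\mathcal L(\psi_{\hat f_{j-1}})\le\min\{1,s_{j-1}\}$. This also holds for $j=1$, since $s_0\ge1$.

One imitated hint triple has $\chi^2$ divergence at most $\frac43\min\{1,s_{j-1}\}$ from a true one. Also $m_j\min\{1,s_{j-1}\}\le2$. Given $(\theta,G)$, the dataset $D$ has the same law in training and deployment. Hence the likelihood ratio of $(G,D)$ has second moment at most $e^{8/3}<15$.

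By (3) and Jensen's inequality over $\theta$, the first failure occurs in epoch $j$ with probability at most $\sqrt{60}/T\le8/T$. Failures therefore contribute at most $8\lceil\log_2T\rceil$ to the regret.

Whenever $\mathcal L(\phi)\le\tau_j$, Lemma 1(i) bounds the conditional expected regret of each round of epoch $j$ by $6\tau_j$. The total regret is at most
$$6\sum_{j\le\lceil\log_2T\rceil}2^j\tau_j+8\lceil\log_2T\rceil=O\big((K\bar\gamma)^{3/2}\sqrt T\big).\qquad\square$$
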